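# The Markov Order Created by Clustering Sequential Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence with many distinct states is often analysed in two steps. The states are clustered using the observed transition counts, and an information criterion then selects the Markov order of the clustered sequence. Since the first step only sees consecutive pairs, one may expect that it can inflate the order to one, but no further.

This expectation fails for sparse data. Given $\ell\asymp n^{1+\delta}$ independent uniform observations from $n$ states, we prove that a spectral clustering followed by the Consistent Akaike Information Criterion returns the order $\lceil 1/\delta\rceil$ with probability tending to one. This is also the worst case: no algorithm that computes clusters of linear size from the transition counts can create a higher order. The upper bound extends to Block Markov Chains whose true clusters are split further by the algorithm.

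The proofs rest on an approximation of word frequencies that holds for every algorithm based on the transition counts. It also yields a test for higher-order memory that remains valid after clustering, without holding out data.

## 1 Introduction

How far back does a sequence remember its past? With a small alphabet one can fit Markov chains of several orders and compare them by an information criterion. With thousands of states, even a first-order chain has too many parameters, so it is natural to cluster the states first.

Van Werde, Senen-Cerda, Kosmella and Sanders [1] take this route for animal movements, DNA and stock returns. They find clusters with the algorithm for Block Markov Chains (BMCs) of [2], and apply the Consistent Akaike Information Criterion (CAIC) [3] to the clustered sequence. They use the criterion to avoid splitting sparse data, so the same observations determine both the clusters and the order.

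To see why this could matter, suppose that the observations are independent. Some transitions will be frequent by chance, and an algorithm that groups states accordingly produces apparent first-order dependence. However, the algorithm never learns which transition followed which. It therefore seems unable to create dependence of order two or higher. We ask:

1. Can clustering based on transition counts create an order larger than one?
2. What is the largest order that it can create?
3. Can higher-order memory be tested reliably on the data that produced the clusters?

### 1.1 Contributions

We answer these questions for sequences of length $\ell\asymp n^{1+\delta}$ on $n$ states, for any $\delta>0$.

Theorem 1 bounds the log-likelihood gain that clustering can create at order $r$ by a multiple of $\ell(n/\ell)^r$, up to a term that is negligible next to the CAIC's penalty. It applies to arbitrary algorithms based on the transition counts, including that of [1, 2] and exact likelihood maximization. The selected order is consequently at most $\lceil1/\delta\rceil$.

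Theorem 2 shows that spectral clustering of independent data attains this bound at every order up to $\lceil1/\delta\rceil$. Pure noise is then assigned order two at $\ell=n^{3/2}$, order three at $\ell=n^{4/3}$, and so on.

Proposition 3 predicts the word frequencies of the clustered sequence from the counts alone. Corollary 4 turns this into a test.

### 1.2 Summary of the mechanism

The following picture is informal. Take two clusters, coded as $\pm1$. By fitting noise, the spectral algorithm creates a correlation $\rho\asymp\sqrt{n/\ell}$ at lag one. A first-order chain would then have correlation $\rho^j$ at lag $j$, but the algorithm creates nothing of that size for $j\ge2$.

The clustered sequence thus resembles a moving average, whose autoregressive expansion never terminates. The coefficient at lag $r$ has size $|\rho|^r$, and including it gains about $\ell\rho^{2r}\asymp n^{1-(r-1)\delta}$ in log-likelihood. This exceeds a logarithmic penalty exactly when $r\le\lceil1/\delta\rceil$.

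### 1.3 Related literature

**Order selection.** For a fixed alphabet, the Bayesian Information Criterion consistently estimates the order of a Markov chain [4]. Limit theory for growing orders is developed in [5], and the number of clusters of a BMC is estimated in [6]. We know of no earlier result on order selection when the alphabet is learned from the same sequence.

**Clusters found in noise.** Random graphs admit partitions that look significant [7, 8], and likelihood criteria for block models must account for this [9]. Inference after clustering is treated in [10]. These works concern the kind of structure that the clustering was fitted to. Here the bias appears in statistics that the algorithm never observes.

**Conditioning and lumping.** The law of a Markov path given its transition counts goes back to Whittle [11] and underlies exact tests [12]. The closest predecessor of Proposition 3 is the conditional central limit theorem for word counts over a fixed alphabet in [13]. In our setting the alphabet grows, and most transitions may never be observed. That lumping creates memory is classical [14], and our expansion of this memory is a discrete form of Zwanzig's projection method [15].

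**Random matrices.** Spectral norms and singular value distributions of BMC count matrices are studied in [16, 17]. Our moment calculation uses Male's method of counting double trees [18].

### Structure of this paper

Section 2 formulates the problem, and Section 3 introduces the models and the algorithm. Section 4 states the results, and Section 5 concludes. All proofs are in the appendices.

## 2 Problem formulation

Fix integers $K,R\ge2$ and reals $\delta,\eta>0$. We observe $X_1,\dots,X_\ell\in[n]$, where $n\to\infty$ and $\ell\asymp n^{1+\delta}$. Write $d:=\ell/n$ and
$$
\hat N_{ij}:=\#\{t<\ell: X_t=i,\ X_{t+1}=j\}.
$$
A clustering $\hat\sigma:[n]\to[K]$ is *count-based* if it is a function of $\hat N$ and of auxiliary randomness independent of the data. It is *balanced* if every cluster has at least $\eta n$ states.

For a word $y=y_0\cdots y_r\in[K]^{r+1}$, define, with time read modulo $\ell$,
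$$
\hat q(y):=\frac1\ell\,\#\{t:\hat\sigma(X_{t+j})=y_j\text{ for }0\le j\le r\}.
$$
Conditional frequencies are ratios of these. In particular, $\hat\pi_k:=\hat q(k)$ and $\hat p_{kl}:=\hat q(l\mid k)$. The maximal log-likelihood at order $r$, and its gain over the previous order, are
$$
\mathcal L_r:=\ell\sum_{y\in[K]^{r+1}}\hat q(y)\ln\hat q(y_r\mid y_0\cdots y_{r-1}),\qquad \Lambda_r:=\mathcal L_r-\mathcal L_{r-1}.
$$
Following [1], the selected order $\hat r$ minimizes
$$
\mathrm{CAIC}(r):=-2\mathcal L_r+2K^r(K-1)\bigl(1+\ln(\ell-r)\bigr)
$$
over $0\le r\le R$. We only use that the penalty increases by $\Theta(\ln\ell)$ at each step. Reading time cyclically is also inessential. In our theorems all $\hat q(y)$ are bounded below, so omitting the wrapped words changes $\mathcal L_r$ by $O(1)$.

We write w.h.p. for "with probability tending to one". The statement "$Y=O_{\mathbb P}(a)$ on $\mathcal E$" means that $Y\mathbb 1_{\mathcal E}/a$ is tight. Constants may depend on all fixed parameters.

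## 3 Preliminaries

### 3.1 Models

Fix $K_0\ge1$ and partition $[n]$ into true clusters $\mathcal V_1,\dots,\mathcal V_{K_0}$ of sizes $\Theta(n)$. Let $(S_t)$ be a stationary Markov chain on $[K_0]$ with a fixed transition matrix $p$ that has positive entries. In a *BMC*, the $X_t$ are conditionally independent given $S$, with $X_t$ uniform on $\mathcal V_{S_t}$. Then $X$ is a Markov chain. Let $P$ be its transition matrix and $\Pi$ its equilibrium distribution.

Call a clustering $\sigma$ *sufficient* if $P_{ij}/\Pi_j$ depends only on $(\sigma(i),\sigma(j))$. Every refinement of the true clusters is sufficient. For a 0th-order BMC, whose observations are independent, every clustering is sufficient.

If a sufficient $\sigma$ is chosen in advance, then $\sigma(X_t)$ has order at most one. Any higher order found with a sufficient $\hat\sigma$ is therefore due to reusing the data.

### 3.2 Clustering algorithm

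The spectral step in [1, 2] computes a low-rank approximation $\hat R$ of the counts and applies $K$-means to the rows of $[\hat R,\hat R^\top]$. We study the version in which the counts are centered and the approximation is computed by randomized power iteration [19].

Fix a rank $m\ge1$ and a number of iterations $T\ge1$. Let $J:=\mathbf 1\mathbf 1^\top/n$, and let $\Omega$ be an independent $n\times m$ standard Gaussian matrix.

**Step 1.** Compute
$$
M:=d^{-1/2}(I-J)\hat N(I-J),\qquad V:=(M^\top M)^T\,\Omega,\qquad U:=MV.
$$
Let $z_i=(u_i,v_i)\in\mathbb R^{2m}$ be the $i$th row of $[U,V]$.

**Step 2.** Partition $\mathbb R^{2m}$ into $K$ convex sets, chosen as any function of $\hat N$ and the auxiliary randomness. Cluster the states according to the set that contains $z_i$.

We call the output a *spectral clustering*. The rank-$m$ approximation here is $\hat R=U(V^\top V)^{-1}V^\top$. Row $i$ of $[\hat R,\hat R^\top]$ is a linear image of $z_i$, and Voronoi cells are convex, so Step 2 includes $K$-means.

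For $K=2$ and $m=1$, a usual relaxation of $2$-means splits the points along their first principal component. This gives the *principal split*
$$
\hat\sigma(i)=\operatorname{sign}\Bigl(\frac{u_i}{\|U\|}+\operatorname{sign}\langle U,V\rangle\,\frac{v_i}{\|V\|}\Bigr).
$$
It does find clusters that exist. For two equal clusters with $p_{11}=p_{22}\ne1/2$, Lemma 5(i) shows that $M$ is a rank-one signal of norm $\Theta(\sqrt d)$ plus an error of norm $O_{\mathbb P}(1)$. If $T>1/(2\delta)$, the iteration amplifies the signal by $d^T\gg\sqrt n$, and only $o(n)$ states are misclassified.

### 3.3 Word frequencies predicted by the counts

Let $N$ be $\hat N$ with the closing transition $X_\ell\to X_1$ added. Row $i$ and column $i$ of $N$ have the same sum $D_i$, and w.h.p. all $D_i$ are positive. The matrix $\hat P_{ij}:=N_{ij}/D_i$ then has equilibrium distribution $\mu_i:=D_i/\ell$.

Let $I_k$ be the diagonal indicator matrix of cluster $k$ of $\hat\sigma$, and set
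$$
q(y):=\mu^\top I_{y_0}\hat PI_{y_1}\hat P\cdots\hat PI_{y_r}\mathbf 1 .
$$
This is the probability of the word $y$ for a fresh stationary chain with transition matrix $\hat P$. It equals $\hat q(y)$ when $r\le1$.

## 4 Results

### 4.1 The largest order that clustering can create

**Theorem 1.** *Let $X$ be a BMC and $\hat\sigma$ any count-based clustering. Let $\mathcal E$ be the event that $\hat\sigma$ is balanced and sufficient. Then, on $\mathcal E$,*
$$
\Lambda_r=O_{\mathbb P}\bigl(\ell\,(n/\ell)^r+\ln\ln\ell\bigr),\qquad 2\le r\le R.
$$
*Consequently, $\mathbb P[\mathcal E\text{ and }\hat r>\lceil1/\delta\rceil]\to0$.*

No stability or efficiency is required of the algorithm. For $\ell\gtrsim n^2$, the theorem confirms that clustering can only create order one.

### 4.2 The order created by spectral clustering

Let $\hat\rho$ be the spectral radius of $\hat p-\mathbf 1\hat\pi^\top$, that is, the modulus of the second eigenvalue of $\hat p$.

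**Theorem 2.** *Let $X_1,\dots,X_\ell$ be independent and uniform on $[n]$, and put $r_*:=\min\{R,\lceil1/\delta\rceil\}$.*

*(a) Let $\hat\sigma$ be any spectral clustering, and let $\mathcal F$ be the event that it is balanced and $\hat\rho\ge\eta\sqrt{n/\ell}$. There is $c>0$ such that, outside an event of vanishing probability, $\mathcal F$ implies*
$$
\Lambda_r\ge c\,\ell\,(n/\ell)^r\quad\text{for all }1\le r\le r_*,\qquad\text{and}\qquad \hat r=r_*.
$$

*(b) For the principal split, both clusters have size $(1/2+o_{\mathbb P}(1))n$, and*
$$
\hat\rho\,\sqrt{\ell/n}\ \longrightarrow\ \frac1\pi\sqrt{\frac{4T+1}{T+1}}\qquad\text{in probability}.
$$
*In particular, $\mathbb P[\hat r=r_*]\to1$.*

The event $\mathcal F$ can be checked from the output of the algorithm.

### 4.3 Testing for memory after clustering

The next result needs neither balance nor sufficiency.

**Proposition 3.** *For any BMC and any count-based clustering,*
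$$
\max_{r\le R}\ \max_{y\in[K]^{r+1}}|\hat q(y)-q(y)|=O_{\mathbb P}\Bigl(\sqrt{\ln\ln\ell/\ell}\Bigr).
$$

Thus $q$ already contains the memory that clustering creates, and one can test against it.

**Corollary 4.** *Reject the hypothesis of first order if $|\hat q(y)-q(y)|>\sqrt{\ln\ell/\ell}$ for some $y\in[K]^{R+1}$.*

*(a) For any BMC and any count-based clustering, the rejection probability tends to zero.*

*(b) Suppose instead that $S$ is a stationary chain of order at most $R$, with fixed positive transition probabilities, that is not a first-order chain. Then the probability that $\hat\sigma$ refines the true clusters and the test accepts tends to zero.*

### 4.4 Scale of the effect in the datasets of [1]

Our results are asymptotic, so the following comparison is only indicative. At order two, the scale $n^2/\ell$ is about $0.03$ for the DNA data and $52$ for the animal data. The CAIC reported in [1] falls by $239$ and by about $55{,}000$, respectively, between orders one and two. Reuse of the data is therefore an unlikely explanation for those findings, although insufficient clusters remain a possible one.

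For the stock data, the CAIC values at orders zero and one differ by $7$. This is well within the scale $n=300$ of the effect at order one.

## 5 Conclusions

An algorithm that only sees pairs can create apparent memory of any fixed order when the data is sparse enough. Among balanced count-based clusterings, the largest order created from independent data is exactly $\lceil1/\delta\rceil$. Comparing word frequencies with $q$ removes the effect.

The upper bound and the test cover the full procedure of [1]. The lower bound covers the spectral step as implemented in Section 3.2. We have not proved it for exact singular vectors, or after the cluster improvement step.

## Overview of the appendices

Appendix A collects estimates for $\hat P$. Appendix B proves Proposition 3 and Corollary 4. Appendices C and D prove Theorems 1 and 2.

## Appendix A. The empirical transition matrix

We need these estimates for subsequences too, so we allow a more general cluster process.

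**Lemma 5.** *Let $L\ge n^{1+\delta/2}$. Generate $X_1,\dots,X_L$ as in Section 3.1, but let $S$ be any process with $\mathbb P[S_{t+1}=k\mid S_1,\dots,S_t]\ge c_0>0$ for all $t,k$. Define $N,D,\hat P$ from this sequence, and define $\bar D,\bar P$ in the same way from $\bar N:=\mathbb E[N\mid S]$. Then, for some $c>0$:*

*(i) $\|N-\bar N\|=O_{\mathbb P}(\sqrt{L/n})$.*

*(ii) W.h.p., $\bar N_{ij}\asymp L/n^2$ uniformly, $\max_i|D_i/\bar D_i-1|\le n^{-c}$, and $\|\hat P-\bar P\|\le n^{-c}$.*

*(iii) $\operatorname{tr}\hat P^k=O_{\mathbb P}(1)$ for each fixed $k\ge1$.*

*(iv) If $1,\lambda_2,\dots,\lambda_n$ are the eigenvalues of $\hat P$, then $\ln\prod_{j\ge2}(1-\lambda_j)=O_{\mathbb P}(1)$.*

*Proof.* (i) For BMCs this bound is due to [16]. Condition on $S$, and group the times $t<L$ by their parity and by $(S_t,S_{t+1})$. Within a group, the pairs $(X_t,X_{t+1})$ are independent and uniform on one block. By Jensen's inequality, the expected norm of their centered count matrix is nondecreasing in the number of pairs. It is therefore at most twice its value for a Poisson$(L)$ number of pairs.

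Up to an error of expected norm $O(\sqrt L/n)$, the Poissonized matrix has i.i.d. centered Poisson entries of variance $\Theta(L/n^2)$. Seginer's theorem [20] bounds the expected norm of a matrix with i.i.d. centered entries by a constant times the expected largest Euclidean norm of a row or column. This is $O(\sqrt{L/n})$, by Rosenthal's inequality with a large fixed moment and a union bound, since $L/n\ge n^{\delta/2}$. The closing transition contributes $O(1)$.

(ii) W.h.p. every ordered pair of true clusters occurs $\Theta(L)$ times, which gives the first claim. Given $S$, each $D_i$ is binomial with mean $\bar D_i$, so Chernoff's bound gives the second. The third follows from these and (i).

(iii) The trace of $N^k$ counts the tuples $(t_1,\dots,t_k)$ with $X_{t_j+1}=X_{t_{j+1}}$ for all $j$ modulo $k$. Suppose that the arcs $t_j\to t_j+1$ form $b$ disjoint paths in the time cycle. There are $O(L^b)$ such tuples.

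Identify each $t_j+1$ with $t_{j+1}$, and suppose that this lowers the number of vertices by $a$. The resulting multigraph is connected and has a directed cycle, so it has at least as many edges as vertices. Hence $a\ge b$. The required equalities have probability $O(n^{-a})$. Thus $\mathbb E\operatorname{tr}N^k=O((L/n)^k)$, and the claim follows from (ii).

(iv) The stochastic matrix $\bar P$ has entries $\Theta(1/n)$, so its powers converge geometrically in norm to $\mathbf 1\bar\mu^\top$, where $\bar\mu=\bar D/L$. By (ii), for some fixed $k_0$, w.h.p. $\|\hat P^{k_0}-\mathbf 1\bar\mu^\top\|\le1/2$. Since $\hat P\mathbf 1=\mathbf 1$, this matrix has eigenvalues $0,\lambda_2^{k_0},\dots,\lambda_n^{k_0}$. Hence $|\lambda_j|\le2^{-1/k_0}$ for $j\ge2$.

As $\bar P$ has rank at most $K_0$, all but $K_0$ singular values of $\hat P$ are at most $n^{-c}$, and the others are bounded. Weyl's inequality between eigenvalues and singular values gives $\sum_j|\lambda_j|^{k_1}=O(1)$ for a fixed integer $k_1\ge1/c$. Now
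$$
\ln\prod_{j\ge2}(1-\lambda_j)=-\sum_{k\ge1}\frac{\operatorname{tr}\hat P^k-1}{k}.
$$
The terms with $k\ge k_1$ sum to $O(1)$, and (iii) bounds the others. ∎

## Appendix B. Word frequencies given the counts

### B.1 Proof of Proposition 3

**Reduction to a random permutation.** Let $\beta$ be an independent uniform permutation of $[\ell]$ that fixes $\ell$. Form the edge-labeled multigraph $G$ in which edge $\beta(t)$ runs from $X_t$ to $X_{t+1}$, with time read cyclically. Define the successor map $\tau(\beta(t)):=\beta(t+1)$.

Call a permutation of the edges *compatible* if it maps the edges entering each state to those leaving it. The map $(X,\beta)\mapsto(G,\tau)$ is a bijection onto the pairs in which $\tau$ is a compatible $\ell$-cycle. The probability of $(X,\beta)$ is proportional to $\Pi_{X_1}\prod_{t<\ell}P_{X_tX_{t+1}}$, which depends only on $G$.

Condition on $G$ and on the auxiliary randomness. This fixes $\hat\sigma$ and $q$. Let $\mathbb Q$ be the uniform law on all compatible permutations, so that $\mathbb Q$ chooses an independent uniform bijection at each state. The conditional law of $\tau$ is then $\mathbb Q[\,\cdot\mid\mathcal C]$, where $\mathcal C$ is the event that $\tau$ is a single cycle.

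Fix $y\in[K]^{r+1}$ with $2\le r\le R$. Let $C(\tau)$ be the number of edges $e$ for which the path $e,\tau e,\dots,\tau^{r-1}e$ spells $y$. For the observed $\tau$, we have $C(\tau)=\ell\hat q(y)$.

**The mean under $\mathbb Q$.** Start from a uniform edge, and compare following $\tau$ with choosing a fresh uniform outgoing edge at every step. The second walk spells $y$ with probability $q(y)$. Any path of distinct edges is at least as likely under the first walk as under the second. The total variation distance is therefore at most the probability that the second walk repeats an edge.

The second walk is stationary, and it uses the same edge at two given times $k$ apart with probability $\operatorname{tr}(\hat P^k)/\ell$. Lemma 5(iii) gives
$$
|\mathbb E_{\mathbb Q}C-\ell q(y)|\le R\sum_{k=1}^{R}\operatorname{tr}\hat P^k=O_{\mathbb P}(1).\tag{1}
$$

**The probability of a single cycle.** Suppose that all $D_i$ are positive. By the BEST and matrix-tree theorems [21], the number of compatible cycles is $\theta\prod_i(D_i-1)!$, where $\theta$ is the common value of the principal cofactors of $\operatorname{diag}(D)-N$. Summing the principal cofactors of $I-\hat P$ gives $\prod_{j\ge2}(1-\lambda_j)=\theta\ell/\prod_iD_i$. Hence
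$$
\zeta:=\ell\,\mathbb Q[\mathcal C]=\prod_{j\ge2}(1-\lambda_j),\tag{2}
$$
and $1/\zeta=O_{\mathbb P}(1)$ by Lemma 5(iv).

Conditioning on $\mathcal C$ thus costs a factor of order $\ell$. Paying it directly would give deviations of order $\sqrt{\ell\ln\ell}$, which compete with the CAIC's penalty. We instead charge most of the cost to a small set of edges.

Let $\ell':=\lfloor\ell/\ln\ell\rfloor$, let $\mathcal H$ be generated by the values $\tau(e)$ for $e>\ell'$, and put $\zeta':=\ell'\,\mathbb Q[\mathcal C\mid\mathcal H]$. For the observed $\tau$, these values join the edges into $\ell'$ paths. Contract each path to a single edge. The result is the cyclic transition graph of the subsequence $(X_{t+1}:\beta(t)\le\ell')$.

Completions of $\tau$ correspond to compatible permutations of the contracted graph, and single cycles correspond to single cycles. So $\zeta'$ is the product in (2) for this subsequence. Given $\beta$, the subsequence satisfies the assumptions of Lemma 5. Therefore $\zeta'=O_{\mathbb P}(1)$.

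**Concentration.** Exchanging the successors of two edges that enter the same state changes $C$ by at most $2R$. Under $\mathbb Q$, reveal $\tau(\ell),\tau(\ell-1),\dots,\tau(1)$ in turn. The completions for two possible values of the next successor are in bijection through such an exchange. The Doob martingale of $C$ thus has increments at most $2R$. With $C':=\mathbb E_{\mathbb Q}[C\mid\mathcal H]$, Azuma's inequality gives
$$
\mathbb Q[|C-C'|>x]\le2e^{-x^2/(8R^2\ell')},\qquad
\mathbb Q[|C'-\mathbb E_{\mathbb Q}C|>x]\le2e^{-x^2/(8R^2\ell)}.
$$
The density of $\mathbb Q[\,\cdot\mid\mathcal C]$ with respect to $\mathbb Q$ is at most $\ell/\zeta$. On $\mathcal H$, the density equals $\ell\zeta'/(\ell'\zeta)$. For any fixed $a>0$, it follows that
$$
\mathbb P\bigl[|C-\mathbb E_{\mathbb Q}C|>2x,\ \zeta\ge1/a,\ \zeta'\le a\bigr]
\le2a\ell\, e^{-x^2/(8R^2\ell')}+2a^2\frac{\ell}{\ell'}\,e^{-x^2/(8R^2\ell)}.
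$$
Take $x=4R\sqrt{\ell\ln\ln\ell}$. The first term tends to zero, and the second is $O(1/\ln\ell)$. Letting $a\to\infty$ and using (1) completes the proof. ∎

### B.2 Proof of Corollary 4

Part (a) follows from Proposition 3.

For (b), suppose that $\hat\sigma$ refines the true clustering and that the test accepts. Summing over words shows that $\hat q-q=o(1)$ for the true clustering as well. For that clustering, $\hat q$ converges to the law of $(S_1,\dots,S_{R+1})$. By Lemma 5(ii), $q$ converges to the corresponding law for the first-order chain with the same pair distribution. The two limits differ, because the law of $R+1$ consecutive symbols determines a stationary chain of order at most $R$. ∎

## Appendix C. Memory of the clustered chain

We work in $L^2(\mu)$. By Lemma 5(ii), w.h.p. its operator norm is equivalent to the Euclidean one. Let $\mathbf 1_k:=I_k\mathbf 1$, let $E$ be the orthogonal projection onto the span of the $\mathbf 1_k$, and let $F:=I-E$. Both projections commute with every $I_k$. Define
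$$
\varepsilon:=\max\{\|F\hat P\|,\|\hat PF\|\},\qquad
b(y_0\cdots y_s):=\frac{\langle\mathbf 1_{y_0},\hat PFI_{y_1}\hat P\cdots FI_{y_{s-1}}\hat P\,\mathbf 1_{y_s}\rangle}{\hat\pi_{y_0}}.
$$
In particular, $b(kl)=\hat p_{kl}$.

**Lemma 6.** *Suppose that all $\hat\pi_k$ and $\hat p_{kl}$ are bounded below by a positive constant, and that $\varepsilon$ is small enough. Let $2\le r\le R$ and $y\in[K]^{r+1}$. Write $g_j:=q(y_j\mid y_0\cdots y_{j-1})$ and $g_j':=q(y_j\mid y_1\cdots y_{j-1})$. Then $q(y)$ is bounded below, $b(y)=O(\varepsilon^r)$, and*
$$
g_r-g'_r=\frac{b(y)}{g_1\cdots g_{r-1}}+O(\varepsilon^{r+1}).
$$

*Proof.* If $s\ge2$, each of the $s$ factors $\hat P$ in $b(y_0\cdots y_s)$ can be given an adjacent factor $F$, because $FI_k=FI_kF$. Hence $b(y_0\cdots y_s)=O(\varepsilon^s)$.

In the definition of $q(y)$, split each interior $I_{y_j}$ as $EI_{y_j}+FI_{y_j}$. Group the terms by the last position at which $E$ is chosen. Since $EI_kf=\mathbf 1_k\langle\mathbf 1_k,f\rangle/\hat\pi_k$, this gives
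$$
q(y_0\cdots y_r)=\sum_{s=1}^r q(y_0\cdots y_{r-s})\,b(y_{r-s}\cdots y_r).
$$
By induction, $q(y)=\hat\pi_{y_0}\prod_j\hat p_{y_{j-1}y_j}+O(\varepsilon^2)$, which is bounded below. Dividing the identity by $q(y_0\cdots y_{r-1})$, and doing the same for the word $y_1\cdots y_r$, we obtain
$$
g_r=\sum_{s=1}^{r}\frac{b(y_{r-s}\cdots y_r)}{g_{r-s+1}\cdots g_{r-1}},\qquad
g'_r=\sum_{s=1}^{r-1}\frac{b(y_{r-s}\cdots y_r)}{g'_{r-s+1}\cdots g'_{r-1}}.
$$
The terms with $s=1$ agree. Assume inductively that $g_j-g_j'=O(\varepsilon^j)$ for $2\le j<r$. The terms with $2\le s<r$ then differ by $O(\varepsilon^s\varepsilon^{r-s+1})$. The remaining term, $s=r$, is the one in the statement. ∎

**Proof of Theorem 1.** The pair counts of $S$ deviate from their means by $O_{\mathbb P}(\sqrt\ell)$. Together with Lemma 5(i), this gives
$$
N=\ell\operatorname{diag}(\Pi)P+\Delta,\qquad\|\Delta\|=O_{\mathbb P}(\sqrt d).
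$$
Any two sets of at least $\eta n$ states are thus joined by at least $c\ell-n\|\Delta\|$ transitions. On $\mathcal E$, all $\hat\pi_k$ and $\hat p_{kl}$ are therefore bounded below w.h.p.

By sufficiency, $\Pi_iP_{ij}=\Pi_i\Pi_j\kappa_{\hat\sigma(i)\hat\sigma(j)}$ for a bounded matrix $\kappa$. We have $\ell\|\mu-\Pi\|_2=\|\Delta\mathbf 1\|_2\le\sqrt n\|\Delta\|$, while $\|\mu\|_2$ and $\|\Pi\|_2$ are $O(n^{-1/2})$. Replacing $\Pi$ by $\mu$, and bounding the error in Frobenius norm, yields
$$
\hat P_{ij}=\kappa_{\hat\sigma(i)\hat\sigma(j)}\,\mu_j+\Delta'_{ij}/D_i,\qquad\|\Delta'\|=O_{\mathbb P}(\sqrt d).
$$
The first matrix on the right is annihilated by $F$ on either side. Hence $\varepsilon=O_{\mathbb P}(d^{-1/2})$ on $\mathcal E$.

The quantity $\Lambda_r/\ell$ is the $\hat q$-weighted average of the Kullback–Leibler divergences between $\hat q(\cdot\mid y_0\cdots y_{r-1})$ and $\hat q(\cdot\mid y_1\cdots y_{r-1})$. All these frequencies are bounded below, by Lemma 6 and Proposition 3. Therefore
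$$
\sqrt{\Lambda_r/\ell}\asymp\max_y\bigl|\hat q(y_r\mid y_0\cdots y_{r-1})-\hat q(y_r\mid y_1\cdots y_{r-1})\bigr|.\tag{3}
$$
For $r\ge2$, the same two results show that the difference in (3) equals
$$
\frac{b(y)}{g_1\cdots g_{r-1}}+O_{\mathbb P}\Bigl(d^{-(r+1)/2}+\sqrt{\ln\ln\ell/\ell}\Bigr).\tag{4}
$$
Since $b(y)=O_{\mathbb P}(d^{-r/2})$, the bound on $\Lambda_r$ follows.

If $r>\lceil1/\delta\rceil$, then $\ell d^{-r}\asymp n^{1-(r-1)\delta}=O(1)$. Thus $\Lambda_r=o_{\mathbb P}(\ln\ell)$, and $\mathrm{CAIC}(r)>\mathrm{CAIC}(r-1)$ on $\mathcal E$ outside an event of vanishing probability. ∎

## Appendix D. Spectral clustering of independent data

In this appendix the $X_t$ are independent and uniform. Lemma 5(i) gives $\|M\|=O_{\mathbb P}(1)$. Let $\mathrm{Cat}_k$ denote the $k$th Catalan number.

### D.1 Entries of matrix products

**Lemma 7.** *For every fixed product $W$ of factors $M$ and $M^\top$, there is a constant $\varphi(W)$ such that*
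$$
\frac1n\sum_i\mathbb E\,(W_{ii}-\varphi(W))^2\to0,\qquad\frac1n\sum_{i\ne j}\mathbb E\,W_{ij}^4\to0.
$$
*Here $\varphi(W)=0$ unless $M$ and $M^\top$ occur equally often, and $\varphi((M^\top M)^k)=\varphi((MM^\top)^k)=\mathrm{Cat}_k$.*

*Proof.* A *double tree* is an oriented tree in which each edge is replaced by two copies with the same orientation. Let $\Gamma$ be a connected directed multigraph without bridges, with $k$ edges and with $v$ distinct states as its vertices. We claim that
$$
n^{v-1}\,\mathbb E\prod_{(i,j)\in\Gamma}M_{ij}\ \longrightarrow\ \mathbb 1[\Gamma\text{ is a double tree}].\tag{5}
$$

Write $M_{ij}=d^{-1/2}\sum_{t<\ell}\xi_t(i)\xi_{t+1}(j)$, where $\xi_t(i):=\mathbb 1[X_t=i]-1/n$. Expanding the product assigns a time $t_e$ to each edge. Group the edges into *runs*, the classes of the equivalence relation generated by $|t_e-t_{e'}|\le1$. There are boundedly many patterns of runs and relative times. A pattern with $b$ runs has $(1+o(1))\ell^b$ time assignments.

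The expectation factorizes over times. A time that carries a single factor $\xi$ contributes zero. A time whose factors involve $j$ distinct states contributes $O(n^{-j})$. In a nonzero term, each run therefore has at least two edges, so $b\le k/2$. A run $\alpha$ that touches $v_\alpha$ vertices contributes $O(n^{-v_\alpha})$. The pattern thus contributes
$$
O\bigl(d^{\,b-k/2}\,n^{\,v-1-\sum_\alpha(v_\alpha-1)}\bigr)
$$
to (5). Define the rank of an edge set as the size of a spanning forest. By connectivity,
$$
v-1\le\sum_\alpha\operatorname{rank}(\alpha)\le\sum_\alpha(v_\alpha-1).
$$
So a pattern is negligible unless $b=k/2$ and both inequalities are equalities.

In that case each run has two edges. Their times coincide, since otherwise the earliest time carries one factor. Each run is connected, by the second equality. It also has no bridge, since by the first equality such an edge would be a bridge of $\Gamma$. Three possibilities remain:

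- Two loops at one vertex contribute $O(n^{-2})$ with $v_\alpha=1$, which is negligible.
- Two opposite edges contribute $O(n^{-4})$ with $v_\alpha=2$, which is negligible.
- Two parallel edges with the same orientation contribute $(1+o(1))n^{-2}$.

Hence a pattern survives only if $\Gamma$ is a double tree. There is then exactly one such pattern, and it contributes $1+o(1)$. This proves (5).

Now expand $\sum_iW_{ii}$, $\sum_iW_{ii}^2$ and $\sum_{i\ne j}W_{ij}^4$, and sort the terms by which indices coincide. All the resulting graphs are connected and have no bridges.

For the first sum, let $\varphi(W)$ be the number of identifications that give a double tree. A closed walk crosses each tree edge once in each direction, so one crossing comes from $M$ and the other from $M^\top$. For alternating products, the walks correspond to plane trees, which gives the Catalan numbers.

For the second sum, each of the two closed walks crosses every tree edge an even number of times. They therefore cover edge-disjoint subtrees, which meet only at their common root. There are $\varphi(W)^2$ possibilities, and the first limit follows.

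For the third sum, four walks join two distinct vertices. In a tree they would all cross a common edge, so no double tree occurs. ∎

### D.2 Correlation appears only at lag one

Divide $U$ by $\sqrt{\mathrm{Cat}_{2T+1}}$ and $V$ by $\sqrt{\mathrm{Cat}_{2T}}$. This changes neither convexity nor the principal split. Put
$$
s:=\sqrt{\mathrm{Cat}_{2T+1}/\mathrm{Cat}_{2T}}=\sqrt{(4T+1)/(T+1)}.
$$
Let $\gamma$ denote expectation for a standard Gaussian vector $(u,v)\in\mathbb R^{2m}$.

**Lemma 8.** *For each fixed $k\ge1$, in probability and uniformly over indicator functions $f,h$ of convex sets,*
$$
\frac1n\sum_if(z_i)\to\gamma(f),\qquad
\frac1n\sum_{i,j}f(z_i)(M^k)_{ij}h(z_j)\to\mathbb 1[k=1]\;s\,\langle\gamma(uf),\gamma(vh)\rangle .
$$

*Proof.* First let $f,h$ be fixed, smooth and bounded, with bounded derivatives. Condition on $M$. As functions of $\Omega$, both averages have gradients of norm $O_{\mathbb P}(n^{-1/2})$. By the Gaussian Poincaré inequality, it suffices to treat their conditional means.

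The $z_i$ are jointly Gaussian. With $H:=(M^\top M)^{2T}$, and before rescaling, their covariances are
$$
\Sigma_{ij}=\mathbb E_\Omega[z_iz_j^\top]=\begin{pmatrix}(MHM^\top)_{ij}&(MH)_{ij}\\(HM^\top)_{ij}&H_{ij}\end{pmatrix}\otimes I_m .
$$
After rescaling, Lemma 7 gives $\sum_i|\Sigma_{ii}-I|^2=o_{\mathbb P}(n)$ and $\sum_{i\ne j}|\Sigma_{ij}|^4=o_{\mathbb P}(n)$. In particular, $\mathbb E_\Omega f(z_i)$ and $\mathbb E_\Omega\nabla f(z_i)$ converge to $\gamma(f)$ and $\gamma(\nabla f)$ in mean square over $i$. This proves the first limit.

For $i\ne j$, multiply the cross-covariance of $z_i$ and $z_j$ by $t\in[0,1]$. Gaussian integration by parts and Taylor's formula in $t$ give
$$
\mathbb E_\Omega[f(z_i)h(z_j)]=\mathbb E_\Omega f(z_i)\,\mathbb E_\Omega h(z_j)+\mathbb E_\Omega\nabla f(z_i)^\top\,\Sigma_{ij}\,\mathbb E_\Omega\nabla h(z_j)+O(|\Sigma_{ij}|^2).
$$
Multiply by $(M^k)_{ij}/n$ and sum. Diagonal terms may be added or removed, because $\varphi(M^k)=0$. The remainder is negligible by Cauchy–Schwarz, since $\|M^k\|_F=O_{\mathbb P}(\sqrt n)$.

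In the other two terms we may replace the expectations by their constant limits. For the second term this uses the bound $\|A\circ B\|\le\|A\|\|B\|$ for entrywise products. The first term then vanishes, because $M\mathbf 1=0$. The second becomes a combination of the normalized traces of $M^kW^\top$, where $W$ ranges over the four blocks of $\Sigma$.

By Lemma 7, only $k=1$ and $W=MH$ can contribute, and the rescaled trace then tends to $s$. Since $\gamma(\nabla_uf)=\gamma(uf)$ and $\gamma(\nabla_vh)=\gamma(vh)$, the second limit follows.

It remains to pass to convex sets. Convolve their indicators with a smooth kernel supported in a ball of radius $a$. This alters an indicator only within distance $a$ of the boundary of its set. That region has Gaussian measure $O(a)$, uniformly over convex sets [22].

The empirical law of the $z_i$ converges weakly in probability to the Gaussian law, and hence uniformly over functions with given bounds on their size and Lipschitz constant. So these regions also have empirical measure $O(a)+o_{\mathbb P}(1)$, uniformly. The smoothed indicators are uniformly bounded and equi-Lipschitz, so they admit finite uniform nets on any ball.

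For any prescribed accuracy, a finite family of smooth functions therefore approximates all convex indicators, in both the Gaussian and (w.h.p.) the empirical $L^2$ norm. Since $\|M\|=O_{\mathbb P}(1)$, both limits extend uniformly. ∎

### D.3 Proof of Theorem 2

Set $\hat M:=\sqrt d\,(\hat P-\mathbf 1\mu^\top)$. The matrix $N-\ell\mu\mu^\top$ has zero row and column sums, so
$$
N-\ell\mu\mu^\top=(I-J)N(I-J)-\ell\,(\mu-\mathbf 1/n)(\mu-\mathbf 1/n)^\top.
$$
The last term has expected norm at most one. Moreover, $\|N-\hat N\|=1$ and $\max_i|D_i/d-1|=o_{\mathbb P}(1)$. Hence $\|\hat M-M\|=o_{\mathbb P}(1)$.

Identify operators on the range of $E$ with $K\times K$ matrices, using the basis $(\mathbf 1_k)$. For a balanced spectral clustering,
$$
(E\hat M^jE)_{kl}=\frac{\mathbf 1_k^\top M^j\mathbf 1_l}{n\hat\pi_k}+o_{\mathbb P}(1).\tag{6}
$$
By Lemma 8, this is $o_{\mathbb P}(1)$ for $j\ge2$. For $j=1$ it is the matrix
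$$
B:=E\hat ME=\sqrt d\,(\hat p-\mathbf 1\hat\pi^\top).
$$

(a) Let $2\le r\le r_*$. Summing $b(y)$ over the interior letters $y_1,\dots,y_{r-1}$ gives the $(y_0,y_r)$ entry of $E\hat P(F\hat P)^{r-1}E$. Since $F$ annihilates $\mathbf 1\mu^\top$ on either side, this matrix equals
$$
d^{-r/2}E\hat M(F\hat M)^{r-1}E=d^{-r/2}\bigl((-1)^{r-1}B^r+o_{\mathbb P}(1)\bigr).
$$
To see the last equality, expand each $F$ as $I-E$. Every term other than $(-1)^{r-1}B^r$ contains a factor $E\hat M^jE$ with $j\ge2$.

On $\mathcal F$, the spectral radius of $B^r$ is at least $\eta^r$. Hence some $y$ has $|b(y)|\ge c\,d^{-r/2}$. Every clustering is sufficient here, so (3) and (4) apply. The error in (4) is $o_{\mathbb P}(d^{-r/2})$, because $\ell d^{-r}\asymp n^{1-(r-1)\delta}$ is a positive power of $n$ for $r\le r_*$. As $g_j\le1$, it follows that $\Lambda_r\ge c'\ell d^{-r}$. For $r=1$, the same bound follows directly from (3) and $\hat\rho\ge\eta d^{-1/2}$.

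These gains exceed the logarithmic penalties, so the CAIC strictly decreases up to $r_*$. Theorem 1 excludes larger orders. Thus $\hat r=r_*$.

(b) By Lemma 7 and concentration of Gaussian quadratic forms, the rescaled vectors satisfy $\|U\|^2/n\to1$ and $\|V\|^2/n\to1$. The two clusters are therefore cut out by complementary half-planes whose boundary approaches $\{u+\chi v=0\}$, where $\chi=\operatorname{sign}\langle U,V\rangle$. By Lemma 8, each cluster has size $(1/2+o_{\mathbb P}(1))n$.

For the indicator $f$ of either limiting half-plane, $\gamma(uf)\gamma(vf)=\chi/(4\pi)$. Then (6) and Lemma 8 give
$$
\operatorname{tr}B=2\cdot2\cdot\frac{s\chi}{4\pi}+o_{\mathbb P}(1)=\frac{s\chi}{\pi}+o_{\mathbb P}(1).
$$
The $2\times2$ matrix $B$ has a zero eigenvalue, so $\hat\rho\sqrt d=|\operatorname{tr}B|\to s/\pi$. Since $s\ge1$, the event $\mathcal F$ holds w.h.p. with $\eta=1/4$, and part (a) gives $\mathbb P[\hat r=r_*]\to1$. ∎
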